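\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}

\title{The Palais--Smale type condition does not isolate the optimal value of a polynomial control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coron, Deng and Zhang proved that a Palais--Smale type condition yields optimal controls without convexity. We show that this condition yields neither a gap above the optimal value nor a {\L}ojasiewicz type error bound, even for polynomial data. We construct a problem with three control values, constant velocities, polynomial costs, a fixed initial state and a free terminal state which satisfies the condition at every level, and in which \emph{every} number in an interval $[\min J,\min J+\delta]$ is the cost of a control satisfying the Pontryagin maximum principle (see Theorem~\ref{main}). For each $\tau>0$, these controls switch finitely often after time $\tau$, and they are locally optimal in the Ekeland metric with respect to changes made after time $\tau$. The example persists under $C^1$-small changes of the terminal cost. By contrast, for analytic data and a finite control set, the solutions of the maximum principle with a bounded number of switchings have only finitely many costs (see Proposition~\ref{finite}).
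\end{abstract}

\noindent\emph{Keywords:} Optimal control; Palais--Smale type condition; Morse--Sard theorem; Chattering

\noindent\emph{2020 MSC:} 49J15, 49K15, 58E05

\section{Introduction}

A nonconvex optimal control problem raises two separate questions. Does an optimal control exist? If so, can it be told apart from the other controls that satisfy the Pontryagin maximum principle (PMP)? Coron, Deng and Zhang \cite{CDZ} gave a positive answer to the first question under a Palais--Smale type ((PS)-type) condition, which asks for compactness of the approximate solutions of the (PMP). They also touched on the second. For their main example they bounded the number of switchings of each (PMP) candidate, and observed that this bound does not produce a finite list of candidates \cite[Remark~3.5]{CDZ}.

In critical point theory, compactness and analyticity together go a long way towards the second question. Let $\Phi$ be a real analytic functional on a Hilbert space whose second derivative is Fredholm at the critical points. Then $\Phi$ is locally constant on its critical set, so its critical values are isolated under the Palais--Smale condition; see \cite{FNSS}. The quantitative form of this fact is the {\L}ojasiewicz--Simon inequality \cite{Simon}, which bounds $|\Phi(z)-\Phi(z_0)|$ by a power of $\|\Phi'(z)\|$ near a critical point $z_0$. It is natural to ask whether the theorem of \cite{CDZ} can be strengthened in the same way when the data are analytic.

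The setting is the following. Given $T>0$, $x_0\in\R^n$ and a finite set $U$, let $\cU$ be the set of measurable maps $u:[0,T]\to U$, identified when equal almost everywhere.
\begin{description}
\item[$(P)$] Minimize $J(u)=\int_0^Tf^0(t,x(t),u(t))\,dt+h(x(T))$ over $u\in\cU$, where
\[
\dot x(t)=f(t,x(t),u(t))\quad\text{a.e.},\qquad x(0)=x_0 .
\]
\end{description}

Large sets of critical values are known in other settings. Kupka \cite{Kupka} constructed a smooth function on $\ell^2$ whose critical values fill an interval. Lerario, Rizzi and Tiberio \cite{LRT} recently realized this mechanism in a sub-Riemannian endpoint map, and Wang and Zelenko \cite{WZ} gave an equiregular example. These two control systems do not answer our question. They are built from infinitely many accumulating bumps, so they are not analytic, and their critical points are singular curves. For polynomial data, the closest work is that of Hildebrand, Lokutsievskiy and Zelikin \cite{HLZ}, who discovered self-similar chaotic families of chattering extremals for controls in a triangle. To our knowledge, none of these works gives a polynomial problem in which the (PS)-type condition holds and the costs of the (PMP) candidates have positive measure.

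We construct such a problem, and we make the costs fill an interval that begins at the optimal value. The three control values may be viewed as three jobs with cyclic preferences: it is cheaper to do job $1$ before job $2$, job $2$ before job $3$, and job $3$ before job $1$. Together with a suitable terminal cost, this structure gives the (PS)-type condition. An optimal control then runs through the jobs infinitely often, on time scales that form an almost geometric sequence. At each scale it can be modified in a locally stable way at a small price, and the sums of these prices cover an interval.

The results are stated in Section~\ref{results}. In Section~\ref{example} we build the example and locate its optimal controls. Section~\ref{proofs} contains the proofs of the main results.

\section{Main results}\label{results}

\subsection{The (PS)-type condition and (PMP) candidates}

We recall what we need from \cite{CDZ}. For finite $U$, its standing assumption reads as follows.
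\begin{description}
\item[(A)] The maps $f,f^0$ are measurable in $t$, and $f,f^0,h$ are $C^1$ in $x$. The maps $\nabla_xf$, $f(\cdot,0,\cdot)$ and $f^0(\cdot,0,\cdot)$ are bounded. On bounded sets of $x$, the map $\nabla_xf^0$ is bounded and is continuous in $x$ uniformly in $(t,x,u)$.
\end{description}
Let $H(t,x,p,u)=pf(t,x,u)-f^0(t,x,u)$. For $u\in\cU$, let $x_u$ be the state and let $p_u$ solve
\[
\dot p=-\nabla_xH(t,x_u,p,u),\qquad p(T)=-\nabla h(x_u(T)).
\]
The \emph{defect} of $u$ in the maximum principle is
\[
\cE(u)=\int_0^T\Big(\max_{v\in U}H(t,x_u,p_u,v)-H(t,x_u,p_u,u)\Big)dt .
\]
We call $u$ a \emph{(PMP) candidate} if $\cE(u)=0$. Every optimal control is a candidate. The Ekeland metric on $\cU$ is $d(u,v)=|\{t\mid u(t)\ne v(t)\}|$.

\begin{definition}[{\cite[Definition 2.1 and Proposition 2.1]{CDZ}}]
Consider the sequences $\{u_k\}\subset\cU$ with $\cE(u_k)\to0$ and $J(u_k)\to C$. The \emph{(PS)-type condition} holds at the level $C$ if each of them has a subsequence converging in $(\cU,d)$. \emph{Condition (H)} holds at the level $C$ if, for each uniform limit point $(x,p)$ of $(x_{u_k},p_{u_k})$ along such a sequence, $H(t,x(t),p(t),\cdot)$ has a unique maximizer for a.e.\ $t$.
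\end{definition}

Under (A), condition (H) implies the (PS)-type condition \cite[Proposition~2.1]{CDZ}, and the (PS)-type condition at the level $\inf J$ implies that an optimal control exists \cite[Theorem~2.1]{CDZ}.

\subsection{Main results}

Let $U=\{1,2,3\}$, with control values and coordinate indices read modulo $3$. Let $e_1,e_2,e_3$ be the standard basis of $\R^3$. Given polynomials $L=(L_1,L_2,L_3)$ on $\R^3$ and $h\in C^1(\R^3)$, we consider the following case of $(P)$.
\begin{description}
\item[$(P_3)$] Minimize $J(u)=I(u)+h(x(1))$, where
\[
I(u)=\int_0^1L_{u(t)}(x(t))\,dt,\qquad \dot x(t)=e_{u(t)},\qquad x(0)=0 .
\]
\end{description}
This problem satisfies (A). Its state $x(t)$ lies in $t\Gamma$, where
\[
\Gamma=\{x\in[0,\infty)^3\mid x_1+x_2+x_3=1\}.
\]

\begin{theorem}\label{main}
There exist homogeneous polynomials $L_1,L_2,L_3$ and a quadratic polynomial $h_0$ with the following property. Let $h=h_0$, or more generally let $h\in C^1(\R^3)$ satisfy
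\begin{equation}\label{near}
|h-h_0|+|\nabla h-\nabla h_0|\le1\quad\text{on }\Gamma .
\end{equation}
Then the following statements hold for $(P_3)$.
\begin{enumerate}
\item[(i)] Condition (H) and the (PS)-type condition hold at every level. In particular, $C_*=\inf J$ is attained. Every (PMP) candidate has finitely many switchings in $[\tau,1]$, for every $\tau\in(0,1)$.
\item[(ii)] There is $\delta>0$ such that every $C\in[C_*,C_*+\delta]$ is the cost of a (PMP) candidate $u_C$.
\item[(iii)] One can choose $u_C$ so that, for every $\tau\in(0,1)$, there is $\varepsilon>0$ with
\[
J(u)\ge J(u_C)\quad\text{whenever }u=u_C\text{ on }[0,\tau]\text{ and }d(u,u_C)<\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (i) and (ii), some sequence of non-optimal candidates converges in $(\cU,d)$ to an optimal control $\bar u$. Hence no estimate
\[
J(u)-C_*\le\psi(\cE(u)),\qquad\text{with }\psi(0)=0,
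\]
holds in any neighbourhood of $\bar u$, whatever the function $\psi$. The conclusion of the Morse--Sard theorem also fails, and it is not restored by adding a small linear function to $h_0$.
\end{remark}

\begin{remark}
Statement (iii) cannot hold with $\tau=0$ for all $C$ in an interval. Indeed, $(\cU,d)$ is separable, and a function on a separable metric space has at most countably many local minimum values.
\end{remark}

The next result shows that an accumulation of switchings cannot be avoided in such an example. In Theorem~\ref{main} it occurs at a single instant.

\begin{proposition}\label{finite}
Let $U$ be finite and let (A) hold. Assume that $f(\cdot,\cdot,v)$ and $f^0(\cdot,\cdot,v)$ are real analytic near $[0,T]\times\R^n$ for each $v\in U$, and that $h$ is real analytic. Then, for each integer $M$, the (PMP) candidates of $(P)$ with at most $M$ switchings have only finitely many costs.
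\end{proposition}

In particular, the candidates of \cite[Example~3.1]{CDZ}, which switch at most six times, have finitely many costs.

Part (i) of Theorem~\ref{main} comes from a criterion for a class of problems. We call a control $u$ of $(P_3)$ \emph{cyclic} if there are $i\in U$ and times $1=t_0>t_1>\cdots$ such that $u=i-j$ on $(t_{j+1},t_j)$. The sequence $\{t_j\}$ either is finite and ends at $0$, or is infinite and tends to $0$. We call $(t_{j+1},t_j)$ the \emph{arc} $j$, and $i$ the \emph{last value} of $u$. Thus the arcs are numbered backwards in time.

\begin{proposition}\label{cyclic}
Assume that
\begin{equation}\label{curl}
\partial_{i+1}L_i-\partial_iL_{i+1}=G(x_i,x_{i+1}),\qquad i=1,2,3,
\end{equation}
where $G$ is a polynomial that is positive on $[0,\infty)^2\setminus\{0\}$. Then there is a compact set $Z\subset\Gamma$ of zero area, depending only on $G$, with the following property. If
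\begin{equation}\label{notie}
\nabla h(z)+L(z)\notin\R\,(1,1,1)\quad\text{for all }z\in Z,
\end{equation}
then $(P_3)$ satisfies (H) and the (PS)-type condition at every level, and every (PMP) candidate is cyclic.
\end{proposition}

\section{The example}\label{example}

\subsection{Construction}

The following lemma allows us to design the running cost freely and to make it polynomial afterwards.

\begin{lemma}\label{approx}
Let $g_0:[0,2]\to\R$ be Lipschitz and nondecreasing, with $g_0(0)=0$, and let $\varepsilon>0$. There are an integer $N\ge2$ and a polynomial $\Pi$ of degree exactly $2N-2$, positive on $[0,\infty)$, such that
\[
g(v)=\int_0^vz^{1/N-1}\,\Pi(z^{1/N})\,dz=\sum_{l=1}^{2N-1}c_l\,v^{l/N}
\]
satisfies $|g-g_0|\le\varepsilon$ on $[0,2]$.
\end{lemma}

\begin{proof}
The functions $z^{\alpha-1/2}$, $\alpha\in(0,1)\cap\mathbb Q$, span a dense subspace of $L^2(0,2)$. Indeed, if $\psi$ is orthogonal to all of them, then the holomorphic function $\alpha\mapsto\int_0^2\psi(z)z^{\alpha-1/2}dz$ vanishes on $\operatorname{Re}\alpha>0$. Hence $\psi$ is orthogonal to all polynomials, and $\psi=0$.

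Choose a real linear combination $\chi$ of these functions so close to $\sqrt{g_0'}$ that $\|\chi^2-g_0'\|_{L^1(0,2)}\le\varepsilon/2$. Let $N\ge2$ be a common denominator of the numbers $\alpha$ that occur. Then $\chi(z)^2=z^{1/N-1}\Pi_0(z^{1/N})$, where $\Pi_0$ is a polynomial of degree at most $2N-3$, nonnegative on $[0,\infty)$. Take $\Pi(z)=\Pi_0(z)+\varepsilon'(1+z^{2N-2})$ with $\varepsilon'>0$ small.
\end{proof}

From now on,
\[
r=0.99,\qquad\gamma=\frac{1-r^3}{r}\in(0.03,\,0.031),
\]
and $\eta>0$ is a small parameter. All constants implied by $O(\cdot)$ are absolute; in particular, they do not depend on $\eta$ or $N$. We fix $\eta$ small enough for the finitely many requirements below.

Let $\kappa_0$ be the continuous nonincreasing function on $[1/2,\infty)$ with
\[
\kappa_0(q)=\begin{cases}
\eta^{-2},&q\le r-2\eta,\\
1,&q=r-\eta-\eta^3,\\
\gamma+\frac72\eta,&r-\eta\le q\le r,\\
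0,&q\ge r+\eta^3,
\end{cases}
\]
which is affine on the three remaining intervals. Apply Lemma~\ref{approx} to $g_0(v)=v\kappa_0(1/v)$ with $\varepsilon=\eta^3$. The resulting function $g$ is positive and increasing on $(0,\infty)$. Set $\kappa(q)=q\,g(1/q)>0$. Then
\begin{equation}\label{kappa}
|\kappa-\kappa_0|\le2\eta^3\ \text{ on }[1/2,2],\qquad g(v)\ge\eta^{-2}\ \text{ for }v\ge\frac1{r-2\eta}.
\end{equation}

\begin{example}\label{ex}
Define homogeneous polynomials of degree $2N-1$ by
\[
L_i(x)=Nx_i^{N-1}\big(x_{i+1}^N-r\,x_{i-1}^N\big)+N\sum_{l=1}^{2N-1}c_l\,x_{i+1}^l\,x_i^{2N-1-l}.
\]
In the variables $y_i=x_i^N$, for $x\in[0,\infty)^3$ with $x_i>0$,
\begin{equation}\label{form}
L_i(x)\,dx_i=\big(y_{i+1}-ry_{i-1}+y_i\,g(y_{i+1}/y_i)\big)\,dy_i .
\end{equation}
Hence \eqref{curl} holds with
\begin{equation}\label{G}
G(a,b)=N^2(ab)^{N-1}\big(1+r+g'(b^N/a^N)\big)
=N^2\big[(1+r)(ab)^{N-1}+a^{2N-2}\Pi(b/a)\big].
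\end{equation}
This polynomial is positive on $[0,\infty)^2\setminus\{0\}$. Let $Z$ be the set given by Proposition~\ref{cyclic}, and let
\[
\Omega=\big\{x\in\Gamma\ \big|\ x_3>0,\ |y_1/y_3-r|<\eta^3,\ |y_2/y_3-r|<\eta^3\big\}.
\]
The set $\Omega$ is nonempty and open in the plane of $\Gamma$, so we may choose $x^*\in\Omega\setminus Z$. Let $M_0$ be the maximum of $|L|$ on $\bigcup_{0\le t\le1}t\Gamma$, and put
\[
h_0(x)=\Lambda|x-x^*|^2 .
\]
We take $\Lambda$ so large that every $h$ satisfying \eqref{near} satisfies \eqref{notie} and
\begin{equation}\label{pin}
h(x)>h(x^*)+2M_0\quad\text{for all }x\in\Gamma\setminus\Omega .
\end{equation}
This is possible for \eqref{notie} because, for $z\in Z$, the component of $\nabla h(z)+L(z)$ orthogonal to $(1,1,1)$ has norm at least $2\Lambda\operatorname{dist}(x^*,Z)-1-M_0$.
\end{example}

\subsection{The cost of a cyclic control}

Let $u$ be cyclic with last value $i$. Its \emph{levels} are $s_j=y_{i-j}(t_j)$, with $s_j=0$ if there is no arc $j$. On the arc $j$, the coordinate $y_u$ increases from $s_{j+3}$ to $s_j$, while $y_{u-1}=s_{j+1}$ and $y_{u+1}=s_{j+2}$. The last value and the levels determine $u$, since the arc $j$ has length $s_j^{1/N}-s_{j+3}^{1/N}$. Set
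\[
\Delta_j=s_j-s_{j+3},\qquad b_j=s_{j+1}-rs_j,\qquad q_j=s_{j+1}/s_j\quad(\text{if }s_j>0).
\]
By \eqref{form}, the cost of the arc $j$ is $b_{j+1}\Delta_j+W_j$, where
\[
W_j=\int_{s_{j+3}}^{s_j}\sigma\,g(s_{j+2}/\sigma)\,d\sigma\ge0,\qquad
W_j=s_{j+2}^2\int_{q_{j+2}}^{s_j/s_{j+2}}\kappa(q)\,dq\quad\text{if }s_{j+2}>0 .
\]
We regroup these terms as
\begin{equation}\label{I}
I(u)=b_1\Delta_0+S_2,\qquad S_n=\sum_{l\ge n}a_l,\qquad a_n=b_n\Delta_{n-1}+W_{n-2}\quad(n\ge2).
\end{equation}

\begin{lemma}\label{derivative}
Let $u$ be cyclic, $n\ge2$ and $s_{n+2}>0$. Multiplying all the levels $s_l$, $l\ge n+1$, by a number $\theta$ close to $1$ gives a cyclic control with the same terminal state. The derivative of its cost at $\theta=1$ is
\begin{equation}\label{R}
R_n=s_{n+1}\Delta_{n-1}-\big(b_{n-1}s_{n+1}+b_ns_{n+2}+b_{n+1}s_n\big)-s_ns_{n+1}\kappa(q_n)+2S_{n+1}-F_n,
\end{equation}
where $F_n=s_{n-1}s_{n+1}\kappa(s_{n-1}/s_{n+1})+s_ns_{n+2}\kappa(s_n/s_{n+2})$. If $R_n=0$, then
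\begin{equation}\label{long}
(1+r)s_{n+1}\Delta_{n-1}\ge(1-r)\big(s_ns_{n+1}+s_{n+1}s_{n+2}+s_ns_{n+2}\big)-2S_{n+1}.
\end{equation}
\end{lemma}

\begin{proof}
The levels $s_0,s_1,s_2$ are unchanged, and all the arcs keep a positive length. The cost of an arc $l\ge n+1$ is multiplied by $\theta^2$, and that of an arc $l\le n-3$ is unchanged. The costs of the arcs $n$, $n-1$ and $n-2$ have the derivatives
\begin{gather*}
2(b_{n+1}\Delta_n+W_n)-b_{n+1}s_n-s_ns_{n+2}\kappa(s_n/s_{n+2}),\\
s_{n+1}\Delta_{n-1}-b_ns_{n+2}+2W_{n-1}-s_{n-1}s_{n+1}\kappa(s_{n-1}/s_{n+1}),\\
-b_{n-1}s_{n+1}-s_ns_{n+1}\kappa(q_n),
\end{gather*}
respectively. Summing gives \eqref{R}. The expression in parentheses in \eqref{R} equals
\[
(1-r)\big(s_ns_{n+1}+s_{n+1}s_{n+2}+s_ns_{n+2}\big)-rs_{n+1}\Delta_{n-1}.
\]
Since $\kappa>0$, we obtain \eqref{long}.
\end{proof}

Consider the intervals
\[
Q_0=[r-\eta-\eta^3,\ r+\eta^3],\qquad Q_1=[r-\eta-\eta^3,\ r-0.9\,\eta]\subset Q_0 .
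\]
Let $\cK$ be the set of cyclic controls with infinitely many arcs and last value $1$ such that
\[
x(1)\in\overline\Omega,\qquad q_n\in Q_0\quad\text{for all }n\ge2 .
\]
For such a control $(s_0,s_1,s_2)=(y_1,y_3,y_2)(1)$, so $s_0/s_1$ and $q_1$ lie within $\eta^3$ of $r$. Any choice of $x(1)\in\overline\Omega$ and of $q_2,q_3,\ldots\in Q_0$ gives $\Delta_j>0$ for all $j$ and $s_j\to0$, and therefore defines an element of $\cK$. We use these parameters as coordinates on $\cK$, with the compact product topology. In these coordinates $R_n=q_n\,\partial J/\partial q_n$. We also write
\[
q_n=r-\eta\zeta_n,\qquad-\eta^2\le\zeta_n\le1+\eta^2\quad(n\ge1).
\]

\begin{lemma}\label{expansion}
For $u\in\cK$ and $n\ge2$,
\begin{gather}
0.49\,\zeta_n-O(\eta)\le\frac{a_n}{\eta^2s_n^2}\le3.5\,\zeta_n+O(\eta),\label{a}\\
\frac{R_n}{s_ns_{n+1}}=\gamma-\kappa(q_n)+\eta\big[(r^{-1}+r^{-2})\zeta_{n-1}+2r\zeta_n+(1+r)\zeta_{n+1}\big]+O(\eta^2).\label{Rloc}
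\end{gather}
Moreover, $J$ is continuous on $\cK$.
\end{lemma}

\begin{proof}
We have $b_l=-\eta\zeta_ls_l$ for $l\ge1$, and
\begin{equation}\label{Delta}
\frac{\Delta_{n-1}}{s_n}=\frac1{q_{n-1}}-q_nq_{n+1}=\gamma+\eta\big(r^{-2}\zeta_{n-1}+r\zeta_n+r\zeta_{n+1}\big)+O(\eta^2).
\end{equation}
Since $s_{n-2}/s_n\in[r+\eta^3,2]$, \eqref{kappa} gives $W_{n-2}/s_n^2=(\gamma+\frac72\eta)\eta\zeta_n+O(\eta^3)$. Therefore
\[
\frac{a_n}{\eta^2s_n^2}=\zeta_n\Big(\frac72-r^{-2}\zeta_{n-1}-r\zeta_n-r\zeta_{n+1}\Big)+O(\eta).
\]
This implies \eqref{a}, because $r^{-2}+2r<3.01$. It follows that $S_{n+1}=O(\eta^2s_n^2)$ and that the series in \eqref{I} converges uniformly on $\cK$, so $J$ is continuous. The two arguments of $\kappa$ in $F_n$ equal $r^{-2}+O(\eta)$, so $F_n=O(\eta^3s_n^2)$. Inserting these estimates and \eqref{Delta} into \eqref{R} gives \eqref{Rloc}.
\end{proof}

\subsection{Location of the optimal controls}

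The next lemma is the reason why the interval in Theorem~\ref{main} begins at the optimal value.

\begin{lemma}\label{rigid}
Let $u$ be cyclic with $x(1)\in\Omega$. If $u$ minimizes $I$ among all controls with the same terminal state, then $u\in\cK$.
\end{lemma}

\begin{proof}
Call an index $j$ \emph{good} if $j=0$, or if $j\ge1$, $s_{j+2}>0$ and $q_j,q_{j+1}\in Q_0$. We show that $j+1$ is good whenever $j$ is, and that the last value is $1$.

Let $j$ be good. Since \eqref{form} is homogeneous in $y$, we may divide $y$ by $\max\{s_j,s_{j+1},s_{j+2}\}$ and all running costs by the square of this number. Then all coordinates of $y$ are at most $1$ on $[0,t_j]$. With $\rho=r-2\eta$, we also have
\begin{equation}\label{cone}
y_i(t_j)\ge\rho\,y_{i+1}(t_j)\quad\text{and}\quad y_i(t_j)\ge\rho^2,\qquad i=1,2,3 .
\end{equation}

\emph{Step 1.} Let $I_j=\sum_{l\ge j}(b_{l+1}\Delta_l+W_l)$ be the running cost on $[0,t_j]$. We claim that $I_j\le O(\eta)$.

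The restriction of $u$ to $[0,t_j]$ is a cheapest way to reach $x(t_j)$. If $j\ge1$, compare it with the cyclic path whose levels are $s_j,s_{j+1},s_{j+2},rs_{j+2},r^2s_{j+2},\ldots$. If $j=0$, compare it with the element of $\cK$ that has the same terminal state and $q_n=r$ for all $n\ge2$. In both cases the competitor has $b_{j+1}=O(\eta)$, $b_l=0$ for $l\ge j+2$, and $W_l=O(\eta^3s_{l+2}^2)$ for $l\ge j$. The claim follows.

\emph{Step 2.} Since $|b_{l+1}|\le1$ for $l\ge j$ and $\sum_{l\ge j}\Delta_l\le3$, Step 1 gives $\sum_{l\ge j}W_l\le4$. Suppose that, at some time $t\le t_j$, the numbers $\alpha=y_i(t)$ and $\beta=y_{i+1}(t)$ satisfy $\alpha<\rho\beta$. By \eqref{cone}, $y_i$ crosses $[\alpha,\rho\beta]$ during $[t,t_j]$, and $y_{i+1}\ge\beta$ throughout this time. So \eqref{kappa} gives
\[
4\ge\eta^{-2}\int_\alpha^{\rho\beta}\sigma\,d\sigma\ge\frac{(\rho\beta-\alpha)^2}{2\eta^2},
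\]
whence $\rho\beta-\alpha\le3\eta$. Thus $y_i-ry_{i+1}\ge-5\eta$ on $[0,t_j]$ for every $i$. In particular, $b_l\ge-5\eta$ for all $l\ge j$. Together with \eqref{cone}, this shows that $s_j,\ldots,s_{j+5}\ge1/2$. It also shows that
\begin{equation}\label{small}
\sum_{l\ge j}\big(|b_{l+1}|\Delta_l+W_l\big)\le I_j+30\eta\le O(\eta).
\end{equation}
Consequently $S_n=O(\eta)$ for $n\ge j+2$.

\emph{Step 3.} By minimality, $R_{j+2}=R_{j+3}=0$. By \eqref{long}, $\Delta_{j+1}$ and $\Delta_{j+2}$ are bounded below by a positive absolute constant. Then \eqref{small} gives $b_{j+2},b_{j+3}=O(\eta)$, that is,
\begin{equation}\label{qq}
q_{j+2}=r+O(\eta),\qquad q_{j+3}=r+O(\eta).
\end{equation}

Consider $j=0$, so that $y(1)=(r,r,1)+O(\eta^3)$. If the last value were $3$, we would have $(s_0,\ldots,s_3)=(1,r,r,r^2)+O(\eta)$. Then $b_1\Delta_0=(r-r^2)(1-r^2)+O(\eta)$, contrary to \eqref{small}. If the last value were $2$, we would have $(s_0,\ldots,s_4)=(r,r,1,r,r^2)+O(\eta)$. Then \eqref{long} with $n=2$, divided by $1-r$, would read $r^2+r^3\ge r+r^2+r^3-O(\eta)$, which is false. So the last value is $1$, and $q_1\in Q_0$.

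\emph{Step 4.} In all cases we now have $q_{j+1}\in Q_0$ and \eqref{qq}. Hence $b_{j+1},b_{j+2},b_{j+3}$, $S_{j+3}$ and $F_{j+2}$ are $O(\eta)$, and $\Delta_{j+1}/s_{j+2}=\gamma+O(\eta)$. The equation $R_{j+2}=0$ becomes
\[
\kappa(q_{j+2})=\gamma+O(\eta).
\]
At each point of $[1/2,2]\setminus Q_0$, either $\kappa\le2\eta^3$ or $\kappa\ge1-2\eta^3$. Therefore $q_{j+2}\in Q_0$, and $j+1$ is good. The estimates above used only the fact that $j$ is good, so their constants do not depend on $j$.
\end{proof}

\subsection{Some remarks on Example \ref{ex}}

\begin{remark}
Since $x_3=t-x_1-x_2$, the example can also be written with two state variables and a running cost that is polynomial in $(t,x_1,x_2)$. Its degree comes from Lemma~\ref{approx}, and we have not estimated it. The proof uses the homogeneity of $L$ about the initial state, and we do not claim stability under changes of $L$ or $x_0$. We do not know whether a similar example exists with two control values.
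\end{remark}

\begin{remark}
We obtain the candidates $u_C$ by minimizing under a prescribed itinerary and showing that the constraints are inactive. This idea comes from the variational theory of twist maps; see Aubry and Abramovici \cite{AA} and Mather \cite{Mather}. The way in which the itineraries cover an interval is that of expansions in a non-integer base \cite{Renyi}. Step 1 in the proof of Proposition~\ref{cyclic} is akin to the estimates by which Agrachev and Biolo \cite{AB} keep extremals away from the singular locus for controls in a ball.
\end{remark}

\section{Proofs of Theorem \ref{main} and Propositions \ref{finite} and \ref{cyclic}}\label{proofs}

We first record two formulas for $(P_3)$. A \emph{relaxed control} is a measurable map $\lambda:[0,1]\to\Gamma$, and an ordinary control $u$ corresponds to $\lambda=e_u$. The state, the adjoint state and the cost of $\lambda$ are given by
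\begin{gather*}
\dot x=\lambda,\quad x(0)=0,\qquad\dot p=\sum_l\lambda_l\nabla L_l(x),\quad p(1)=-\nabla h(x(1)),\\
J(\lambda)=\int_0^1\lambda\cdot L(x)\,dt+h(x(1)).
\end{gather*}
Set $\varphi=p-L(x)$, so that $\varphi_i$ is the Hamiltonian of the control value $i$. The map $\lambda\mapsto\varphi$ is continuous from $L^1$ to $C([0,1];\R^3)$. An integration by parts shows that the derivative of $J$ in a direction $\nu$ is
\begin{equation}\label{first}
J'(\lambda)\nu=-\int_0^1\varphi\cdot\nu\,dt .
\end{equation}
Under \eqref{curl} we also have
\begin{equation}\label{phi}
\dot\varphi_i=\sum_l\lambda_l(\partial_iL_l-\partial_lL_i)=\lambda_{i-1}G(x_{i-1},x_i)-\lambda_{i+1}G(x_i,x_{i+1}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Take $L$ and $h_0$ from Example~\ref{ex}, and let $h$ satisfy \eqref{near}. We argue in five steps, using Proposition~\ref{cyclic}, which is proved independently below.

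\emph{Step 1.} Statement (i) follows from Proposition~\ref{cyclic} and \cite[Theorem~2.1]{CDZ}.

For a sequence $\omega=(\omega_m)_{m\ge1}$ of zeros and ones, set
\[
\cK_\omega=\{u\in\cK\mid q_{2m},q_{2m+1}\in Q_{\omega_m}\text{ for all }m\ge1\},\qquad V(\omega)=\min_{\cK_\omega}J .
\]
The minimum exists by compactness and Lemma~\ref{expansion}. Each $\cK_\omega$ contains a control with $x(1)=x^*$, and $|I|\le M_0$ on $\cU$. By \eqref{pin}, every minimizer of $J$ over $\cK_\omega$ or over $\cU$ therefore has $x(1)\in\Omega$.

An optimal control is a candidate, so it is cyclic. By Lemma~\ref{rigid} it belongs to $\cK=\cK_{0^\infty}$, where $0^\infty=(0,0,\ldots)$. Hence
\begin{equation}\label{bottom}
V(0^\infty)=C_* .
\end{equation}
In Steps 2--4, $\omega$ is arbitrary and $\bar u$ is a minimizer of $J$ over $\cK_\omega$.

\emph{Step 2.} We claim that each ratio $q_n$ of $\bar u$, $n\ge2$, is interior to its interval. We use \eqref{Rloc} and \eqref{kappa}.

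If $q_n$ is the common left endpoint of $Q_0$ and $Q_1$, then $\kappa(q_n)\ge1-2\eta^3$. So $R_n<0$, and increasing $q_n$ lowers the cost. If $q_n$ is the right endpoint of $Q_0$, then $\kappa(q_n)\le2\eta^3$. So $R_n>0$, and decreasing $q_n$ lowers the cost.

Finally, suppose that $q_n$ is constrained to $Q_1$ and is its right endpoint, so that $\zeta_n=0.9$. The constraints come in pairs, so one of $\zeta_{n-1},\zeta_{n+1}$ is at least $0.9$. The three coefficients in the bracket in \eqref{Rloc} are at least $1.98$. Thus
\[
\frac{R_n}{s_ns_{n+1}}\ge(1.98\cdot1.8-3.5)\,\eta-O(\eta^2)>0,
\]
and decreasing $q_n$ again lowers the cost. This proves the claim. In particular, $R_n=0$ and $\kappa(q_n)=\gamma+O(\eta)$ for all $n\ge2$.

Moving the switching times $t_1,\ldots,t_j$ changes only the levels $s_0,\ldots,s_j$. Since $x(1)\in\Omega$, the claim has the following consequence.
\begin{itemize}
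\item[$(*)$] For each $j$, all sufficiently small displacements of $t_1,\ldots,t_j$ give controls in $\cK_\omega$, and so do not lower the cost.
\end{itemize}

\emph{Step 3.} We show that $\bar u$ is a candidate. By $(*)$ and \eqref{first}, $\varphi_i=\varphi_{i+1}$ at each switching from $i$ to $i+1$. By \eqref{phi}, $\varphi_i$ is constant on each arc where $\bar u=i$. So $\varphi_{\bar u(t)}(t)$ is a constant $\bar H$. Put $D_i=\bar H-\varphi_i$. By \eqref{phi},
\[
\dot D_i=G(x_i,x_{i+1})>0\ \text{ where }\bar u=i+1,\qquad
\dot D_i=-G(x_{i-1},x_i)<0\ \text{ where }\bar u=i+2 .
\]
Between two consecutive arcs with value $i$, the function $D_i$ first increases from $0$ and then decreases to $0$, so it is positive. Likewise $D_3>0$ on $(t_1,1]$.

It remains to consider $D_2$ on $(t_2,1]$. It increases on the arc $1$ and decreases on the arc $0$, so it suffices to check that $D_2(1)>0$. By \eqref{G},
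\[
\frac{D_2(1)}{Nx_2(1)^{N-1}}=\int_{s_4}^{s_1}\big(1+r+g'(\sigma/s_2)\big)d\sigma-\int_{s_3}^{s_0}\big(1+r+g'(s_2/\sigma)\big)d\sigma .
\]
We have $(s_0,\ldots,s_4)=s_1\big[(r,1,r,r^2,r^3)+O(\eta)\big]$. Hence $(1+r)(\Delta_1-\Delta_0)=s_1(1-r^4+O(\eta))$. Moreover, by Step 2,
\[
\int_{s_3}^{s_0}g'(s_2/\sigma)\,d\sigma\le\frac{s_0^2}{s_2}\int_{s_3}^{s_0}\frac{s_2}{\sigma^2}\,g'(s_2/\sigma)\,d\sigma
\le\frac{s_0^2}{s_2}\cdot\frac{\kappa(q_2)}{q_2}=s_1(\gamma+O(\eta)).
\]
Since $g'>0$ and $1-r^4>0.039>\gamma$, we get $D_2(1)>0$.

Thus each $D_i$ is nonnegative, and in $(0,1]$ it vanishes only on the closures of the arcs where $\bar u=i$. In particular, $\cE(\bar u)=0$.

\emph{Step 4.} We show that $\bar u$ has the property stated in (iii). Decreasing $\tau$, we may assume that it is not a switching time. Surround the finitely many switching times in $(\tau,1)$ by disjoint open subintervals of $(\tau,1)$, which we call windows. Take them so small that $(*)$ applies to all displacements within their closures.

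Let $u=\bar u$ on $[0,\tau]$. Set $v(t)=u(t)$ if $t$ lies in a window and $u(t)$ is one of the two values of $\bar u$ in that window. Set $v(t)=\bar u(t)$ otherwise. By Step 3 there is $c>0$, independent of $u$, such that the function $\varphi$ of $\bar u$ satisfies
\[
\varphi\cdot(e_v-e_u)\ge c\quad\text{a.e. on }\{v\ne u\}.
\]
If $d(u,\bar u)$ is small enough, the same inequality holds, with $c/2$ in place of $c$, for the function $\varphi$ of every relaxed control on the segment from $e_u$ to $e_v$. By \eqref{first}, $J(v)\le J(u)$.

In each window, $v$ takes only two values $i$ and $i+1$. Rearrange them so that $i$ comes first, keeping the time spent on each. This does not change the state outside the windows. By Green's formula in the $(x_i,x_{i+1})$-plane and \eqref{curl}, it lowers the cost by the integral of $G\ge0$ over the region between the two paths. The resulting control $\tilde v$ is obtained from $\bar u$ by displacing the switching times within the closed windows. By $(*)$,
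\[
J(\bar u)\le J(\tilde v)\le J(v)\le J(u).
\]

\emph{Step 5.} It remains to show that the values of $V$ cover an interval $[C_*,C_*+\delta]$. We claim that, for every finite word $w$ of zeros and ones,
\begin{equation}\label{overlap}
V(w10^\infty)<V(w01^\infty).
\end{equation}
Let $w$ have length $m-1\ge0$, and let $u$ minimize $J$ over $\cK_{w01^\infty}$. Define $\tilde u\in\cK_{w10^\infty}$ by keeping the terminal state and the ratios $q_n$ with $n<2m$, and by setting
\[
q_{2m}=q_{2m+1}=r-\eta,\qquad q_n=r\quad(n\ge2m+2).
\]
The levels $s_0,\ldots,s_{2m}$ and the terms $a_n$ with $n\le2m-2$ are unchanged. The term $b_1\Delta_0$ changes only if $m=1$, and then by $O(\eta^3s_2^2)$. We estimate the sum of the remaining terms of \eqref{I} by \eqref{a}, in units of $\eta^2s_{2m}^2$. For $u$ we have $\zeta_n\ge0.9$ for all $n\ge2m+2$, so the sum is at least
\[
0.49\cdot0.9\cdot\frac{r^4}{1-r^2}-O(\eta)>21 .
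\]
For $\tilde u$ we have $\zeta_n=0$ for all $n\ge2m+2$, so the sum is at most
\[
3.5\,(r^{-2}+1+r^2)+O(\eta)<11 .
\]
Hence $J(\tilde u)<J(u)$, which proves \eqref{overlap}.

Next, $V$ is continuous for the product topology. Indeed, suppose that $\omega$ and $\omega'$ share their first $m-1$ entries. In a minimizer over $\cK_\omega$, replace all $q_n$ with $n\ge2m$ by $r-\eta$. This gives an element of $\cK_{\omega'}$ and changes the cost by $O(s_{2m}^2)$, which tends to $0$ uniformly on $\cK$ as $m\to\infty$.

Since $Q_1\subset Q_0$, \eqref{bottom} and \eqref{overlap} give
\[
C_*=V(0^\infty)\le V(10^\infty)<V(01^\infty)\le V(1^\infty).
\]
Set $\delta=V(1^\infty)-C_*>0$ and let $C\in[C_*,C_*+\delta]$. The empty word satisfies
\begin{equation}\label{bracket}
V(w0^\infty)\le C\le V(w1^\infty).
\end{equation}
Suppose that $w$ satisfies \eqref{bracket}. If $C\le V(w01^\infty)$, then $w0$ satisfies \eqref{bracket}. Otherwise $w1$ does, by \eqref{overlap}. We obtain a sequence $\omega$ all of whose initial words satisfy \eqref{bracket}. By continuity, $V(\omega)=C$. Let $u_C$ be a minimizer over $\cK_\omega$. Steps 3 and 4 give (ii) and (iii).
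\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
There are finitely many lists of at most $M+1$ control values, so we may fix one list $(v_0,\ldots,v_m)$, with $m\ge1$. Let $\Phi(\tau_1,\ldots,\tau_m)$ be the cost of the control that takes these values in order and switches at the times $\tau_1,\ldots,\tau_m$. By (A), its trajectory exists on $[0,T]$. The function $\Phi$ is obtained by composing analytic flows with an analytic function. It therefore extends analytically to a neighbourhood of the compact simplex $0\le\tau_1\le\cdots\le\tau_m\le T$.

In the interior of the simplex, the needle variation formula gives
\[
\frac{\partial\Phi}{\partial\tau_j}=H(\tau_j,x(\tau_j),p(\tau_j),v_j)-H(\tau_j,x(\tau_j),p(\tau_j),v_{j-1}).
\]
For a candidate this vanishes, because $v_{j-1}$ and $v_j$ both maximize the Hamiltonian at $\tau_j$, by continuity. Finally, a real analytic function takes only finitely many values on a compact subset of its critical set \cite{SS}.
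\end{proof}

\begin{proof}[Proof of Proposition \ref{cyclic}]
Define a vector field $B$ by $B_i(x)=G(x_{i+1},x_{i+2})$, and put $\beta=B_1+B_2+B_3$. The components of $B$ are positive on $[0,\infty)^3\setminus\{0\}$. Since $B_i$ does not depend on $x_i$, we have $\operatorname{div}B=0$. Equation \eqref{phi} reads
\begin{equation}\label{cross}
\dot\varphi=B(x)\times\lambda .
\end{equation}

Let $Z$ be the set of the points $x(1)$, where $x$ ranges over the solutions of
\begin{equation}\label{line}
\dot x=B(x)/\beta(x),\qquad x(t)\in t\Gamma,\qquad0<t\le1 .
\end{equation}
It is compact by the Arzel\`a--Ascoli theorem. Since $\operatorname{div}B=0$, the flow of $B/\beta$ between the planes $x_1+x_2+x_3=\tau$ and $x_1+x_2+x_3=1$ preserves the flux measure $\beta\,dA$. Therefore
\[
\int_Z\beta\,dA\le\int_{\tau\Gamma}\beta\,dA\longrightarrow0\quad\text{as }\tau\to0^+,
\]
and $Z$ has zero area. Assume from now on that \eqref{notie} holds.

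For a relaxed control $\lambda$, set $D_i=\max_l\varphi_l-\varphi_i\ge0$. Call $\lambda$ a \emph{relaxed candidate} if $\lambda\cdot D=0$ almost everywhere.

\emph{Step 1.} We claim that $D(t)\ne0$ for every relaxed candidate and every $t\in(0,1]$.

At almost every time, the derivative of $\max_l\varphi_l$ equals $\dot\varphi_i$ for each $i$ with $D_i=0$. It therefore equals $\lambda\cdot\dot\varphi$, which vanishes by \eqref{cross}. So $\dot D=-\dot\varphi$. By \eqref{cross} again, the function $Y=B(x)\cdot D\ge0$ satisfies
\[
\dot Y=\Big(\frac d{dt}B(x)\Big)\cdot D .
\]
On each interval $[\tau,1]$ with $\tau>0$, the components of $B(x)$ are bounded below by a positive number. Hence $|\dot Y|\le C_\tau Y$ there, for some constant $C_\tau$. By Gronwall's inequality, either $Y>0$ on $(0,1]$ or $Y\equiv0$ on $(0,1]$.

In the second case $D\equiv0$, so $B(x)\times\lambda=0$ and $x$ solves \eqref{line}. Then $x(1)\in Z$, and $\varphi(1)=-\nabla h(x(1))-L(x(1))$ has three equal components. This contradicts \eqref{notie}, and the claim follows.

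\emph{Step 2.} Let $\lambda$ be a relaxed candidate and let $t\in(0,1]$. If $D_i$ is the only component of $D$ that vanishes at $t$, then $\lambda=e_i$ near $t$. Otherwise, by Step 1, exactly two components $D_i,D_{i+1}$ vanish at $t$. Then $\lambda_{i+2}=0$ near $t$, and \eqref{phi} gives
\[
\frac d{dt}(\varphi_{i+1}-\varphi_i)=G(x_i,x_{i+1})>0
\]
near $t$. So this tie is isolated, with $\lambda=e_i$ just before $t$ and, if $t<1$, $\lambda=e_{i+1}$ just after $t$. It follows that $\lambda=e_u$ for a cyclic control $u$, and that the maximizer of the Hamiltonian is unique outside a countable set. In particular, every (PMP) candidate is cyclic.

\emph{Step 3.} Let $\cE(u_k)\to0$. Any subsequence has a further subsequence along which $e_{u_k}$ converges weakly-$*$ in $L^\infty$ to a relaxed control $\lambda$. The states and the adjoint states then converge uniformly to those of $\lambda$. Hence
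\[
\int_0^1\lambda\cdot D\,dt=\lim_{k\to\infty}\cE(u_k)=0,
\]
so $\lambda$ is a relaxed candidate. Step 2 gives condition (H) and shows that $\lambda=e_u$ for some $u\in\cU$. Along the same subsequence,
\[
d(u_k,u)=\int_0^1(1-e_{u_k}\cdot e_u)\,dt\longrightarrow0 .
\]
Thus the (PS)-type condition holds at every level.
\end{proof}

\end{document}
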